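# Fast Gradient Methods with the Optimal Leading Constant for Uniformly Convex and Weakly Smooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study composite convex problems whose differentiable part is weakly smooth of degree $q\in[1,2]$ and uniformly convex of degree $p>2$. Park's momentum method solves them at a cost that is optimal up to a logarithmic factor, and other methods are optimal up to a constant factor. We determine the constant. When uniform convexity is imposed at the solution, which is all that Park's analysis uses, we give the minimax error up to a factor $1+o(1)$, and we attain it by a momentum method without restarts. The constant is the value of a one-dimensional convex variational problem. When uniform convexity is imposed at all pairs of points, the same method asymptotically needs less than $1.23$ times the minimax number of gradient evaluations.

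**Keywords:** uniform convexity, weak smoothness, momentum, oracle complexity, sharp constants

## 1 Introduction

Let $X$ be a Euclidean space. This paper concerns the number of gradient evaluations needed to solve
$$\min_{x\in X}\{F(x):=f(x)+g(x)\},\tag{1.1}$$
where $f\colon X\to\mathbb R$ is convex and differentiable, and $g$ is proper, convex and lower semicontinuous. We assume that there is a solution $x^*$, and write
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad \ell_F(x;y)=F(x)-D_f(x,y).$$

**Definition 1.1.** The function $f$ is *$(p,\mu)$-uniformly convex* on a convex set $K$ if $D_f(x,y)\ge\frac\mu p\|x-y\|^p$ for all $x,y\in K$. It is *$(p,\mu)$-uniformly convex at $x^*$* on $K$ if this holds for $x=x^*$ and all $y\in K$.

**Definition 1.2.** The function $f$ is *$(q,L)$-weakly smooth* on $K$ if $D_f(x,y)\le\frac Lq\|x-y\|^q$ for all $x,y\in K$.

For $p=2$, uniform convexity at $x^*$ is quasi-strong convexity [20]. A standard example with $p>2$ is the discretized $s$-Laplacian energy with $s>2$, for which $(p,q)=(s,2)$ on bounded sets.

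Let $\kappa=L^{2/q}/\mu^{2/p}$. For $p>q$, the optimal order of the cost of an $\epsilon$-solution is
$$\kappa^{\frac q{3q-2}}\,\epsilon^{-\frac{2(p-q)}{p(3q-2)}},\tag{1.2}$$
as was already known to Nemirovskii and Nesterov [2]. Roulet and d'Aspremont [5] attain it by restarting the universal fast gradient method [3]; see [6, 7] for adaptive restarts. Park [1], building on inexact oracles [4], replaced restarts by a momentum governed by two tolerance sequences. He proved (1.2) up to a factor $\log(1/\epsilon)$ and left the optimization of the tolerances open. Parameter-free methods of order (1.2) have since been given by Jiang, Tang and Zhang [8] and, without restarts, by Kuruzov, Vyguzov, Dorofeev and Gasnikov [9]. None of these results determines the constant in front of (1.2).

Sharp constants are known for other classes. These include smooth convex problems [10, 11, 12] and smooth strongly convex problems [14, 15, 16, 17]. Zoll and Grimmer [18] optimized methods for weakly smooth problems without uniform convexity, with exact optimality for $q=1$. Wang [19] gave minimax optimal subgradient methods for Lipschitz functions under an error bound. We know of no sharp constant for uniformly convex problems of degree $p>2$.

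We obtain it for every $p>2$ and $1\le q\le2$. Under uniform convexity at the solution, the minimax number of gradient evaluations is
$$(1+o(1))\Big(\frac{\Lambda_1^2\kappa}2\Big)^{\frac q{3q-2}}\Big(\frac{p-q}{pq\,\epsilon}\Big)^{\frac{2(p-q)}{p(3q-2)}}\qquad(\epsilon\to0),\tag{1.3}$$
where $\Lambda_1=\Lambda_1(p,q)$ is defined in (2.1). Under uniform convexity at all pairs, we locate the constant within a factor $1.23$, or $1.11$ if $q=2$. We do not determine it exactly for this smaller class.

Section 2 states the main theorem. Section 3 presents the method, and Section 4 proves the lower bounds. Section 5 evaluates the constants in one case, and Section 6 concludes. The variational problem is analyzed in Appendix A.

## 2 Minimax errors and momentum profiles

Fix $p>2$, $1\le q\le2$ and $\mu,L>0$, and put
$$k=\frac p2,\qquad k'=\frac p{p-2},\qquad \nu=1-\frac1q\in\Big[0,\frac12\Big],\qquad\gamma=\frac{p(3q-2)}{2(p-q)}.$$

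**Assumption 2.1.** $f$ is $(q,L)$-weakly smooth on $X$.

**Assumption 2.2.** $f$ is $(p,\mu)$-uniformly convex at $x^*$ on $\operatorname{dom}g$.

**Assumption 2.3.** $f$ is $(p,\mu)$-uniformly convex on $\operatorname{dom}g$.

The estimate that we improve is [1, Theorem 4.7]. Its proof uses uniform convexity only through [1, Lemma 4.2] at $x=x^*$, that is, in the form of Assumption 2.2. The hypotheses of [1] are stated on the initial sublevel set. We state them on larger sets because the extrapolated points of an accelerated method need not lie in that set; see also Remark 3.4.

Consider deterministic methods that know $X,g,p,q,\mu,L$, evaluate $(f,\nabla f)$ at no more than $N$ points, and return a point $\hat x$. Their computations are otherwise unrestricted. Let $\mathcal E_1(N)$ be the infimum, over these methods, of the supremum of $F(\hat x)-F(x^*)$ over all problems of any finite dimension satisfying Assumptions 2.1 and 2.2. Define $\mathcal E_2(N)$ in the same way with Assumptions 2.1 and 2.3. Then $\mathcal E_2\le\mathcal E_1$.

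For $0<t\le1$ and $s>0$, introduce the kernels
$$K_1(t,s)=\min\{1,t/s\}^2,\qquad K_2(t,s)=\mathbf 1[s\le t(2-t)].$$
Both take values in $[0,1]$, are nondecreasing in $t$ and nonincreasing in $s$, and satisfy $\int_0^1K_i(t,s)\,ds=t(2-t)$. For a function $m\ge0$ on $(0,1]$, which we call a *profile*, set
$$I_i(m)=\int_0^1t^{-\nu}\Big(\int_0^1K_i(t,s)m(s)\,ds\Big)^{-1/2}dt,\qquad\Lambda_i=\inf_{m\ge0,\ \|m\|_{k'}\le1}I_i(m).\tag{2.1}$$
Lebesgue norms are taken over $(0,1)$. The next two lemmas are proved in Appendix A.

**Lemma 2.4.** *For $i=1,2$, the number $\Lambda_i$ is finite and positive, and the infimum is attained by a profile $m$ with $\|m\|_{k'}=1$. Define*
$$B(t)=\int_0^1K_i(t,s)m(s)\,ds,\quad\Gamma(t)=\frac{t^{-\nu}}{\Lambda_i\sqrt{B(t)}},\quad w=\frac\Gamma B,\quad Y(s)=\int_0^1K_i(t,s)w(t)\,dt.$$
*Then $Y$ is finite, continuous and nonincreasing on $(0,\infty)$, and $Y(\infty)=0$. Moreover,*
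$$m=Y^{k-1}\text{ on }(0,1],\qquad\int_0^1Y^k=\int_0^1\Gamma=1.$$

**Lemma 2.5.** *We have $\Lambda_1\le(2-2/p)^{1/p}\Lambda_2$ and $(2-2/p)^{2/p}<1.23$.*

Write
$$E(N,\Lambda)=\Big(\frac1q-\frac1p\Big)\Big(\frac{\Lambda^2\kappa}2\Big)^{\frac{pq}{2(p-q)}}N^{-\gamma}.$$

**Theorem 2.6.** *Let $p>2$ and $1\le q\le2$. As $N\to\infty$,*
$$\mathcal E_1(N)=(1+o(1))\,E(N,\Lambda_1),\qquad(1-o(1))\,E(N,\Lambda_2)\le\mathcal E_2(N)\le\mathcal E_1(N).$$
*The upper bound is attained by Algorithm 1 below.*

The upper bound is Theorem 3.3, and the lower bounds are Theorem 4.5. Solving $E(N,\Lambda_1)=\epsilon$ gives (1.3). By Lemma 2.5, the minimax numbers of evaluations for the two classes have an asymptotic ratio of at most
$$(2-2/p)^{\frac{2q}{p(3q-2)}}<1.23.$$

## 3 Acceleration with an optimal momentum

In this section, $m$ is any nonincreasing profile with $\|m\|_{k'}=1$ and $I:=I_1(m)<\infty$, extended by zero beyond $1$. For $t>0$ put
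$$M(t)=\int_0^tm,\qquad C(t)=t^2\int_t^\infty\frac{m(s)}{s^2}\,ds,\qquad B=M+C,\qquad\Gamma(t)=\frac{t^{-\nu}}{I\sqrt{B(t)}}.$$
Thus $B(t)=\int_0^1\min\{1,t/s\}^2m(s)\,ds$ and $\int_0^1\Gamma=1$.

> **Algorithm 1.** Fast gradient method with profile $m$.
>
> Choose $\bar x\in\operatorname{dom}g$ and a large number $n$. Set
> $$\eta=n^{-1/8},\quad\beta=\tfrac12+\eta,\quad\delta=(I^2\kappa/2)^{\frac{pq}{2(p-q)}}n^{-\gamma},\quad\hat\mu=\delta^{\frac{p-2}p}\mu^{\frac2p},$$
> $$A_0=e^{-\sqrt n},\qquad x_0=v_0=\arg\min_x\Big\{\ell_F(x;\bar x)+\frac{\hat\mu}2\|x-\bar x\|^2\Big\}.$$
> Write $C_j=(1-\eta)C(A_j)$ and $B_j=M(A_j)+C_j$. For $j=0,1,\dots$, while $A_j<1$, compute the scalars
> $$a_j=\min\Big\{\eta^3A_j,\ \frac{1-2\eta}{n\Gamma(A_j)}\Big\},\qquad A_{j+1}=A_j+a_j,\qquad\theta_j=\frac{a_j}{A_{j+1}},$$
> $$m_j=M(A_{j+1})-M(A_j),\quad b_j=(1-\theta_j)(m_j+C_{j+1})-C_j,\quad P_j=B_{j+1}-\beta\theta_jC_{j+1},$$
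> and the points
> $$\begin{aligned}y_j&=(1-\theta_j)x_j+\theta_jv_j,\\ v_{j+1}&=\arg\min_x\Big\{\frac{a_j}{\hat\mu}\ell_F(x;y_j)+b_j\langle v_j-x_j,x\rangle+\frac{P_j}2\|x-v_j\|^2\Big\},\\ x_{j+1}&=y_j+\beta\theta_j(v_{j+1}-v_j).\end{aligned}$$
> Return $x_J$, where $J$ is the first index with $A_J\ge1$.

Each iteration uses one gradient and one proximal step. All iterates lie in $\operatorname{dom}g$, since
$$A_{j+1}x_{j+1}=A_jx_j+(1-\beta)a_jv_j+\beta a_jv_{j+1}.\tag{3.1}$$

The method draws on three earlier ideas.

- As in [1, 4], uniform convexity is treated as inexact strong convexity. Here the modulus $\hat\mu\,m(A_j)$ changes along the run.
- Taking $\beta$ near $\frac12$ instead of $1$ recovers the factor two of the optimized gradient method [10, 12]. The same threshold appears for the Chambolle–Pock method in [21].
- The potential below contains a negative quadratic term, as in the analysis of the triple momentum method and ITEM [13, 14].

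The algorithm is unchanged, up to scale, if $F$ is replaced by $\delta^{-1}F((\delta/\mu)^{1/p}\,\cdot\,)$. In the proofs we may therefore assume
$$\mu=\delta=\hat\mu=1,\qquad L=2^{q/2}I^{-q}n^{(3q-2)/2}.\tag{3.2}$$
We take $n$ large, so that $\eta$ is below a small absolute constant.

**Lemma 3.1.** *The ratios $B_{j+1}/B_j$ and $r_j:=a_j/a_{j-1}$ lie in $[1,1+\eta^3]$. With $\chi_j=(1-\theta_j)^2(m_j+C_{j+1})-C_j$, we have*
$$\theta_jC_{j+1}\le m_j\le\eta^3B_j,\qquad\chi_j\ge\frac\eta2m_j,\qquad0\le b_j\le2m_j.\tag{3.3}$$
*Moreover, $J\le n+O(n^{7/8})$. For $1\le j\le J$ and $h\in X$,*
$$A_j\frac Lq\Big\|\frac{a_{j-1}}{A_j}h\Big\|^q\le\frac{B_j}{2\beta}\|h\|^2+\Big(\frac1q-\frac12\Big)\frac1n.\tag{3.4}$$

*Proof.* The functions $M$ and $B$ are nondecreasing. The functions $M(t)/t$ and $C(t)/t=\int_0^1m(t/\zeta)\,d\zeta$ are nonincreasing. Since $\nu\le\frac12$, it follows that $\Gamma$ is nonincreasing and $t\Gamma(t)$ is nondecreasing. We also have $B_j=\eta M(A_j)+(1-\eta)B(A_j)$ and $A_{j+1}\le(1+\eta^3)A_j$. These facts give both ratio bounds and $m_j\le\eta^3M(A_j)\le\eta^3B_j$.

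From $C(t)\le tm(t)$ we get $\theta_jC_{j+1}\le a_jm(A_{j+1})\le m_j$. Furthermore,
$$0\le C_j-(1-\theta_j)^2C_{j+1}=(1-\eta)A_j^2\int_{A_j}^{A_{j+1}}\frac{m(s)}{s^2}\,ds\le(1-\eta)m_j.$$
As $\theta_j\le\eta^3$, this gives $\frac\eta2m_j\le\chi_j\le(1-\theta_j)^2m_j$. The identity $b_j=\chi_j+\theta_j(1-\theta_j)(m_j+C_{j+1})$ completes (3.3).

At most $1+\sqrt n/\log(1+\eta^3)=O(n^{7/8})$ steps have $a_j=\eta^3A_j$. Every other step satisfies
$$\int_{A_j}^{A_{j+1}}\Gamma\ge a_j\Gamma(A_{j+1})\ge\frac{1-2\eta}{(1+\eta^3)n}.$$
Since $\int_0^1\Gamma=1$, the bound on $J$ follows.

Finally, put $Z=2n^3I^{-2}A_j^{-2\nu}a_{j-1}^2\|h\|^2$. By (3.2) and Young's inequality, the left side of (3.4) is
$$\frac{Z^{q/2}}{qn}\le\frac Z{2n}+\Big(\frac1q-\frac12\Big)\frac1n.$$
Here
$$\frac Z{2n}=B(A_j)\big(n\Gamma(A_j)a_{j-1}\big)^2\|h\|^2\le\frac{(1-2\eta)^2}{1-\eta}B_j\|h\|^2\le\frac{B_j}{2\beta}\|h\|^2.\qquad\square$$

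Write $\ell_j=\ell_F(\cdot\,;y_j)$, $d_j=v_{j+1}-v_j$, $e_j=v_j-x_j$, $F^*=F(x^*)$, and
$$Q_j(x)=\frac{B_j}2\|x-v_j\|^2-\frac{C_j}2\|x-x_j\|^2.$$
For $1\le j\le J$, define the potential
$$W_j=A_j\big(\ell_{j-1}(x_j)-F^*\big)+Q_j(x^*)+\frac{\beta+\eta}2B_j\|d_{j-1}\|^2+\frac\eta8m_{j-1}\|e_{j-1}\|^2.$$

**Lemma 3.2.** *Under Assumptions 2.1 and 2.2, for $1\le j<J$,*
$$W_{j+1}-W_j\le\varepsilon_j:=\Big(\frac12-\frac1p\Big)\int_{A_j}^{A_{j+1}}m^{k'}+\Big(\frac1q-\frac12\Big)\frac1n.$$

*Proof.* Let $H_j(x)=Q_j(x)+\frac{m_j}2\|x-y_j\|^2-Q_{j+1}(x)$. This function is affine, because $B_j-C_j=M(A_j)$. We have
$$v_{j+1}-x_j=d_j+e_j,\qquad v_{j+1}-y_j=d_j+(1-\theta_j)e_j,$$
$$v_{j+1}-x_{j+1}=(1-\beta\theta_j)d_j+(1-\theta_j)e_j.$$
Evaluating at $v_{j+1}$ gives $\nabla H_j=P_jd_j+b_je_j$ and
$$\begin{aligned}2H_j(v_{j+1})={}&\big[M(A_{j+1})+(1-\beta\theta_j)^2C_{j+1}\big]\|d_j\|^2\\&+2\big[b_j-\beta\theta_j(1-\theta_j)C_{j+1}\big]\langle d_j,e_j\rangle+\chi_j\|e_j\|^2.\end{aligned}$$
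The first bracket is at least $(1-2\eta^3)B_j$, and the second has modulus at most $2m_j$. Using (3.3) and $4\|d_j\|\|e_j\|\le\frac\eta4\|e_j\|^2+\frac{16}\eta\|d_j\|^2$, we obtain
$$H_j(v_{j+1})\ge\Big(\frac12-9\eta^2\Big)B_j\|d_j\|^2+\frac\eta8m_j\|e_j\|^2.\tag{3.5}$$
The optimality condition for $v_{j+1}$ reads
$$a_j\big(\ell_j(v_{j+1})-\ell_j(x)\big)\le\langle P_jd_j+b_je_j,\,x-v_{j+1}\rangle=H_j(x)-H_j(v_{j+1}).\tag{3.6}$$

By (3.1) and convexity,
$$A_{j+1}\ell_j(x_{j+1})\le\Big\{A_j\ell_j(x_j)+(1-\beta)a_j\big(\ell_j(v_j)-\ell_j(v_{j+1})\big)\Big\}+a_j\ell_j(v_{j+1}).\tag{3.7}$$
We estimate the two parts separately.

Put $U=\|x^*-y_j\|^2$. Assumption 2.2 and Young's inequality give
$$a_j\big(\ell_j(x^*)-F^*\big)+\frac{m_j}2U\le\int_{A_j}^{A_{j+1}}\Big(\frac{mU}2-\frac{U^k}p\Big)\le\Big(\frac12-\frac1p\Big)\int_{A_j}^{A_{j+1}}m^{k'}.$$
With (3.6) at $x=x^*$, this yields
$$a_j\big(\ell_j(v_{j+1})-F^*\big)\le Q_j(x^*)-Q_{j+1}(x^*)-H_j(v_{j+1})+\Big(\frac12-\frac1p\Big)\int_{A_j}^{A_{j+1}}m^{k'}.\tag{3.8}$$

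On $\operatorname{dom}g$, the difference $\ell_j-\ell_{j-1}$ equals the affine function $\varphi=D_f(\cdot,y_{j-1})-D_f(\cdot,y_j)$. Hence the braces in (3.7) equal the same expression with $\ell_{j-1}$ in place of $\ell_j$, plus $A_j\varphi(\hat x_j)$, where
$$\hat x_j=x_j-(1-\beta)\frac{a_j}{A_j}d_j=y_{j-1}+\frac{a_{j-1}}{A_j}\big(\beta d_{j-1}-(1-\beta)r_jd_j\big).$$
Convexity and Assumption 2.1 give $\varphi(\hat x_j)\le\frac Lq\|\hat x_j-y_{j-1}\|^q$. Apply (3.4), and apply (3.6) with index $j-1$ at $x=v_{j+1}$. The braces are then at most
$$A_j\ell_{j-1}(x_j)+T_j+\Big(\frac1q-\frac12\Big)\frac1n,$$
where
$$T_j=(1-\beta)r_j\langle P_{j-1}d_{j-1}+b_{j-1}e_{j-1},d_j\rangle+\frac{B_j}{2\beta}\|\beta d_{j-1}-(1-\beta)r_jd_j\|^2.$$
The coefficient of $\langle d_{j-1},d_j\rangle$ in $T_j$ is $(1-\beta)r_j(P_{j-1}-B_j)=O(\eta^3)B_j$. By (3.3), the term containing $e_{j-1}$ is at most $\frac\eta8m_{j-1}\|e_{j-1}\|^2+8\eta^2B_j\|d_j\|^2$. Thus, with absolute implied constants,
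$$T_j\le\Big(\frac\beta2+O(\eta^3)\Big)B_j\|d_{j-1}\|^2+\Big(\frac{(1-\beta)^2}{2\beta}+O(\eta^2)\Big)B_j\|d_j\|^2+\frac\eta8m_{j-1}\|e_{j-1}\|^2.$$

Combine this with (3.5), (3.7) and (3.8). Since $\frac\beta2+\frac{(1-\beta)^2}{2\beta}=\frac12-\eta+O(\eta^2)$, we get
$$W_{j+1}-W_j\le\varepsilon_j-\Big(\frac\eta2-O(\eta^2)\Big)B_j\big(\|d_{j-1}\|^2+\|d_j\|^2\big)\le\varepsilon_j.\qquad\square$$

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, for all large $n$, Algorithm 1 uses at most $n+O(n^{7/8})$ gradient evaluations, and*
$$F(x_J)-F(x^*)\le\big(1+O(n^{-1/8})\big)E(n,I_1(m)).$$
*The implied constants and the threshold for $n$ depend only on $p$, $q$ and $m$. In particular,*
$$\mathcal E_1(N)\le\big(1+O(N^{-1/8})\big)E(N,\Lambda_1).$$

*Proof.* Under (3.2) we have $E(n,I)=\frac1q-\frac1p$. The two assumptions place $\operatorname{dom}g$ in the ball of radius $\rho=(pL/q)^{1/(p-q)}$ about $x^*$. Both $L$ and $\rho$ grow polynomially in $n$. By the choice of $x_0$,
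$$F(x_0)\le F^*+\tfrac12\rho^2+\tfrac Lq(2\rho)^q.$$
Since $e_0=0$ and $y_0=x_0$, we have $\ell_0(v_1)\le\ell_0(v_0)=F(x_0)$, and hence $\ell_0(x_1)\le F(x_0)$. Also $A_1\le2e^{-\sqrt n}$, and $B_1\le(2A_1)^{1/k}$ by Hölder's inequality. Therefore $W_1\le1/n$ for large $n$.

At termination $C_J=0$, so $Q_J\ge0$. Assumption 2.1 and (3.4) with $h=\beta d_{J-1}$ give
$$A_J\big(F(x_J)-F^*\big)\le W_J+\Big(\frac1q-\frac12\Big)\frac1n.$$
Summing Lemma 3.2 and using $A_J\ge1$, we conclude that
$$F(x_J)-F^*\le\frac1n+\Big(\frac12-\frac1p\Big)+\Big(\frac1q-\frac12\Big)\frac Jn\le\frac1q-\frac1p+O(n^{-1/8}).$$
For the last assertion, take the minimizer from Lemma 2.4, which is nonincreasing, and $n=N-cN^{7/8}$ with $c$ large. $\square$

**Remark 3.4.** Assumption 2.1 was used only on $\operatorname{dom}g$ and at the points $\hat x_j$. These points are within distance $\eta^3\operatorname{diam}(\operatorname{dom}g)$ of $\operatorname{dom}g$. For a fixed problem and large $n$, weak smoothness within some positive distance of $\operatorname{dom}g$ is therefore enough. An unconstrained problem such as the discretized $s$-Laplacian is covered by taking $g$ to be the indicator of a ball that contains the solution.

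## 4 Optimality of the leading constant

We use a resisting oracle [22]. The hard function contains a smoothed maximum of affine functions, in the spirit of [11, 15]. The new ingredient is a separable term whose curvature is read off from the solution of (2.1).

Let $(K,\Lambda)$ be $(K_1,\Lambda_1)$ in *Case 1* and $(K_2,\Lambda_2)$ in *Case 2*. Take $m,B,\Gamma,w,Y$ from Lemma 2.4. For $t,\zeta\in(0,1]$, let $\sigma(t,\zeta)=t/\zeta$ in Case 1 and $\sigma(t,\zeta)=t(2-t)$ in Case 2. In both cases,
$$K(t,s)=\int_0^12\zeta\,\mathbf 1[\sigma(t,\zeta)\ge s]\,d\zeta.\tag{4.1}$$
Define
$$c(t,\zeta)=Y(\sigma(t,\zeta))^{k-1},\qquad\lambda(t)=\int_t^1c(t,\zeta)\,d\zeta.$$
The function $\lambda$ is continuous, nonnegative and nonincreasing.

**Lemma 4.1.** *We have $-\Gamma'(t)=\nu\Gamma(t)/t+\lambda(t)w(t)$ and*
$$\Gamma(1)-\int_0^1w(t)\int_0^t\zeta\,c(t,\zeta)\,d\zeta\,dt=\frac1q-\frac1p.\tag{4.2}$$

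*Proof.* In Case 1, $B'(t)=2t\int_t^1m(s)s^{-2}ds$. In Case 2, $B'(t)=2(1-t)m(t(2-t))$. Both expressions equal $2\lambda(t)$, which gives the formula for $\Gamma'$. Since $\Gamma$ is nonincreasing and integrable, $t\Gamma(t)\to0$ as $t\to0$. Integrating $(t\Gamma)'$ therefore gives
$$\Gamma(1)=\frac1q-\int_0^1t\lambda w\,dt.$$
It remains to show that $\iint\min\{t,\zeta\}\,c\,w\,d\zeta\,dt=1/p$.

By (4.1), the set $\{\sigma\ge s\}$ has mass $Y(s)$ for the measure $2\zeta w(t)\,d\zeta\,dt$. The integral of $c$ over this set is thus $\int_s^\infty Y^{k-1}\,d(-Y)=Y(s)^k/k$. Integrating over $s\in(0,1)$ yields
$$\iint\zeta\min\{1,\sigma\}\,c\,w\,d\zeta\,dt=\frac1p.$$
In Case 1, $\zeta\min\{1,\sigma\}=\min\{t,\zeta\}$. In Case 2, $c$ does not depend on $\zeta$, and these two weights have the same integral $t(2-t)/2$ in $\zeta$. $\square$

We now construct the hard function. Fix $\tau\in(0,1)$, and let $T=N+1$ and $n=T/(1-\tau)$. Define $t_1<\dots<t_{T+1}=1$ by
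$$\int_0^{t_i}\Gamma=\tau+\frac{i-1}n.$$
The number $t_1>0$ does not depend on $N$. Below, $O$ and $o$ refer to $N\to\infty$ with $\tau$ fixed, uniformly in the indices. For $1\le i\le T$ put
$$\xi_i=\Big(\int_{t_i}^{t_{i+1}}w\Big)^{1/2},\qquad\lambda_i=\lambda(t_i),\qquad h_i=\frac\nu{nt_i}+\frac1{n^2},\qquad\bar\pi_i=\frac{t_{i+1}-t_i}{1-t_1}.$$
Let $h'=\max_ih_i\bar\pi_i=O(n^{-2})$, and set
$$G_T=\Gamma(1),\qquad G_i=G_{i+1}+\lambda_i\xi_i^2+h_i+h'\quad(i<T).$$
For $t\in[t_1,1]$, the functions $B$ and $\Gamma$ are positive and $C^1$, and $c$ is bounded. Comparing the recursion with the formula for $\Gamma'$ gives
$$G_i=\Gamma(t_i)+o(1),\qquad\xi_i^2=\frac{1+o(1)}{nB(t_i)},\qquad\frac{G_i^2}{\xi_i^2}=(1+o(1))\frac{n\,t_i^{-2\nu}}{\Lambda^2}.\tag{4.3}$$

Let $u_1,\dots,u_T$ be orthonormal vectors in $X=\mathbb R^{2T}$. For $x\in X$ write $z_i=1-\langle x,u_i\rangle/\xi_i$, and let $x^\perp$ be the component of $x$ orthogonal to all the $u_i$. The point $x^\circ=\sum_i\xi_iu_i$ has $z=0$, and its norm does not depend on $N$. Let $g$ be the indicator of the ball $\mathcal B$ of radius $\varrho=2\|x^\circ\|$ about the origin.

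The smoothed maximum is
$$S(x)=\max_\pi\sum_{j=1}^T\Big(\pi_j\phi_j(x)-\frac{h_j}2(\pi_j-\bar\pi_j)^2\Big),\qquad\phi_j(x)=G_jz_j+\sum_{i<j}\lambda_i\xi_i^2z_i,$$
where $\pi$ ranges over the probability simplex. The maximizer is unique. Hence $S$ is convex and differentiable, with $\nabla S=\sum_j\pi_j\nabla\phi_j$.

In Case 2, let $\alpha_i=0$. In Case 1, let
$$\alpha_i=\frac{\bar\pi_iG_i}{\xi_i^2}+\lambda_i\sum_{j>i}\bar\pi_j-\int_0^1c(t_i,\zeta)\,d\zeta.\tag{4.4}$$
In Case 1 we have $B=M+t\lambda$ with $M(t)=\int_0^tm$. The first two terms of (4.4) therefore sum to $(M(t_i)+\lambda_i)/(1-t_1)+o(1)$. The integral is at most $\lambda_i+t_im(1)\le\lambda_i+M(t_i)$. Thus $0\le\alpha_i=O(1)$ for large $N$.

Put $\bar c=(2\varrho)^{p-2}$ and $\hat c=(1+1/\tau)\bar c$. Define convex functions $R_i$ with Lipschitz derivatives by $R_i(0)=0$, $R_i'(1)=0$, and
$$R_i''(\zeta)=\begin{cases}c(t_i,\zeta)+\alpha_in^{1/4}\mathbf 1[\zeta\le n^{-1/4}],&0<\zeta<1,\\ \hat c,&\text{otherwise.}\end{cases}$$
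The separable term is
$$R(x)=\sum_{i=1}^T\xi_i^2R_i(z_i)+\frac{\hat c}2\|x^\perp\|^2.$$
Its gradient vanishes at the origin and has a Lipschitz constant $L_R=O(n^{1/4})$. To control its growth far from $\mathcal B$, we set
$$\tilde R(x)=\min_y\{R(y)+2\varrho L_R\|x-y\|\},\qquad f=S+\tilde R.\tag{4.5}$$
The function $\tilde R$ is convex and $2\varrho L_R$-Lipschitz, and it equals $R$ on $2\mathcal B$. If $y$ attains the minimum in (4.5), then
$$\tilde R(x+h)\le\tilde R(x)+\langle\nabla R(y),h\rangle+\frac{L_R}2\|h\|^2.$$
Consequently $\tilde R$ is differentiable, $\nabla\tilde R(x)=\nabla R(y)$, and
$$D_{\tilde R}(x+h,x)\le O(n^{1/4})\min\{\|h\|,\|h\|^2\}\le O(n^{1/4})\|h\|^q.\tag{4.6}$$

**Lemma 4.2.** *The function $f$ is $(q,L_0)$-weakly smooth on $X$, where*
$$L_0=(1+o(1))\,2^{q/2}\Lambda^{-q}n^{(3q-2)/2}.$$

*Proof.* Put $s_i=G_i\lambda_i+\sum_{l<i}\lambda_l^2\xi_l^2$. Then $\langle\nabla\phi_i,\nabla\phi_j\rangle=s_i$ for $i<j$, and $\|\nabla\phi_i\|^2\le G_i^2/\xi_i^2+s_i$. Since $\lambda_{i+1}\le\lambda_i$,
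$$s_{i+1}-s_i\le\lambda_i(G_{i+1}-G_i+\lambda_i\xi_i^2)\le0.$$
Let $\pi,\pi'$ be the maximizers at $x,y$, and put $\omega=\pi-\pi'$. We have $\sum\omega_j=0$ and $\sum\omega_j^2\le2$. Hence
$$\Big\|\sum_j\omega_j\nabla\phi_j\Big\|^2\le\sum_j\frac{G_j^2}{\xi_j^2}\omega_j^2+\sum_{i<T}(s_{i+1}-s_i)\Big(\sum_{j>i}\omega_j\Big)^2\le\sum_j\frac{G_j^2}{\xi_j^2}\omega_j^2.$$
Put $Z=\frac1{2n}\sum\omega_j^2/t_j$. As $2\nu\le1$, Hölder's inequality gives $\sum t_j^{-2\nu}\omega_j^2\le2(nZ)^{2\nu}$. By the optimality of $\pi'$, (4.3) and Young's inequality,
$$\begin{aligned}D_S(x,y)&\le\Big\langle\sum_j\omega_j\nabla\phi_j,x-y\Big\rangle-\frac12\sum_jh_j\omega_j^2\\&\le(1+o(1))\frac{\sqrt2\,n^{\frac12+\nu}}\Lambda\|x-y\|Z^\nu-\nu Z\\&\le\frac{1+o(1)}q\Big(\frac{\sqrt2\,n^{\frac12+\nu}}\Lambda\Big)^q\|x-y\|^q.\end{aligned}$$
The contribution (4.6) is negligible, because $q(\frac12+\nu)=\frac{3q-2}2\ge\frac12$. $\square$

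**Lemma 4.3.** *Let $\mu_0=(1+\tau)^{1-k}$. In Case 1, $x^\circ$ minimizes $f$, and Assumption 2.2 holds with constant $\mu_0$. In Case 2, Assumption 2.3 holds with constant $\mu_0$.*

*Proof.* At $x^\circ$, the maximizer defining $S$ is $\bar\pi$. In Case 1, equation (4.4) therefore says exactly that $\nabla f(x^\circ)=0$.

We use the following layer-cake estimate. Let $\varpi$ be a measure of total mass $U$, with $U^{k-1}\le\bar c$. Suppose that $\psi\ge0$ satisfies
$$\varpi(\psi<\ell)\le(1+\tau)\ell^{1/(k-1)}\qquad(0<\ell\le\bar c).$$
Then
$$\int\psi\,d\varpi\ge\int_0^{\bar c}\big(U-(1+\tau)\ell^{1/(k-1)}\big)_+\,d\ell=\frac{\mu_0U^k}k.\tag{4.7}$$

Since $K$ is nondecreasing in $t$, we have $\sum_i\xi_i^2K(t_i,s)\le Y(s)$. The set $\{c<\ell\}$ is an increasing union of sets $\{\sigma\ge s\}$ with $Y(s)<\ell^{1/(k-1)}$. By (4.1),
$$\sum_i\xi_i^2\int_0^12\zeta\,\mathbf 1[c(t_i,\zeta)<\ell]\,d\zeta\le\ell^{1/(k-1)}.\tag{4.8}$$

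Take $x,y\in\mathcal B$ with coordinates $z,z'$, and let $J_i$ be the interval between $z_i$ and $z_i'$. Taylor's formula gives
$$2D_f(x,y)\ge2D_R(x,y)=\sum_i\xi_i^2\int_{J_i}R_i''(\zeta)\,2|z_i-\zeta|\,d\zeta+\hat c\|x^\perp-y^\perp\|^2.\tag{4.9}$$
This is an integral of curvatures against a measure of total mass $U=\|x-y\|^2$, and $U^{k-1}\le\bar c$.

In Case 1, take $x=x^\circ$, so that $z=0$. Then (4.8) verifies the hypothesis of (4.7), and $D_f(x^\circ,y)\ge\mu_0U^k/p$.

In Case 2, $R_i''$ equals a constant $c_i$ on $(0,1)$. Let $l_i$ and $o_i$ be the masses of $2|z_i-\zeta|\,d\zeta$ on $J_i\cap(0,1)$ and $J_i\setminus(0,1)$. If $l_i>0$ and $s=\operatorname{dist}(z_i,[0,1])$, then $o_i\ge s^2$ and
$$l_i\le1+2s\le1+\tau+o_i/\tau.$$
With $l_i'=\min\{l_i,1+\tau\}$, it follows that
$$c_il_i+\hat c\,o_i\ge c_il_i'+\bar c\,(o_i+l_i-l_i').$$
Thus (4.9) is at least an integral of the same total mass, in which coordinate $i$ puts mass at most $(1+\tau)\xi_i^2$ on the value $c_i$, and all remaining mass has value at least $\bar c$. Now (4.8) and (4.7) give $D_f(x,y)\ge\mu_0U^k/p$. $\square$

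**Lemma 4.4.** *(i) If $x\perp u_i,\dots,u_T$, then $f(x)$ and $\nabla f(x)$ are determined by $x$ and $u_1,\dots,u_i$.*

*(ii) If $x\perp u_T$, then $F(x)-\min F\ge\frac1q-\frac1p-o(1)$.*

*Proof.* (i) Here $z_j=1$ for $j\ge i$, so $\phi_j(x)-\phi_{j+1}(x)=h_j+h'$ for $i\le j<T$. If the maximizer had $\pi_j>0$ for some $j>i$, optimality would give
$$\phi_i-h_i\le\phi_i-h_i(\pi_i-\bar\pi_i)\le\phi_j-h_j(\pi_j-\bar\pi_j)<\phi_j+h'\le\phi_i-h_i,$$
which is impossible. Hence $S(x)$ and $\nabla S(x)$ involve only $\phi_1,\dots,\phi_i$.

Let $V=\operatorname{span}(u_1,\dots,u_{i-1},x)$. Projecting a point $y\notin V$ onto $V$ does not increase $R(y)$, because each $R_j$ is minimized at $1$. It strictly decreases $\|x-y\|$. So every minimizer in (4.5) lies in $V$, where $R$ and $\nabla R$ do not depend on $u_i,\dots,u_T$.

(ii) We may assume $x\in\mathcal B$. We have $\min F\le f(x^\circ)=0$ and $S(x)\ge\phi_T(x)-\max_jh_j$. Since $z_T=1$,
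$$f(x)\ge\Gamma(1)+\sum_{i<T}\xi_i^2\min_z\big(\lambda_iz+R_i(z)\big)-O(1/n).$$
Once $n^{-1/4}<t_1$, we have $R_i'(t_i)=-\lambda_i$. The $i$th minimum is therefore attained at $t_i$, and it equals
$$-\int_0^{t_i}\zeta R_i''(\zeta)\,d\zeta=-\int_0^{t_i}\zeta\,c(t_i,\zeta)\,d\zeta-O(n^{-1/4}).$$
Passing from the Riemann sum to the integral gives
$$f(x)\ge\Gamma(1)-\int_{t_1}^1w(t)\int_0^t\zeta\,c(t,\zeta)\,d\zeta\,dt-o(1).$$
The claim follows from (4.2). $\square$

**Theorem 4.5.** *For $i=1,2$, we have $\mathcal E_i(N)\ge(1-o(1))E(N,\Lambda_i)$. This holds even if $g$ is the indicator of a known ball and $\dim X=2N+2$.*

*Proof.* First consider a method for the parameters $(\mu_0,L_0)$. Regard its $N$ queries and its output as points $x^{(1)},\dots,x^{(T)}$. After it produces $x^{(j)}$, choose a unit vector $u_j$ orthogonal to $x^{(1)},\dots,x^{(j)}$ and $u_1,\dots,u_{j-1}$. This is possible in dimension $2T$.

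By Lemma 4.4(i), the answer to the $j$th query can be given at that moment, and it is consistent with all later choices. The function $g$ does not depend on these choices. Lemmas 4.2 and 4.3 show that the final problem belongs to the class. By Lemma 4.4(ii), the error is at least $\frac1q-\frac1p-o(1)$.

Next, replace $F$ by $\delta F(\cdot/r)$, with $\delta$ and $r$ chosen to turn $(\mu_0,L_0)$ into $(\mu,L)$. Errors are multiplied by
$$\delta=\Big(\frac{\kappa\,\mu_0^{2/p}}{L_0^{2/q}}\Big)^{\frac{pq}{2(p-q)}}=(1+o(1))\,\mu_0^{\frac q{p-q}}(1-\tau)^\gamma\Big(\frac{\Lambda^2\kappa}2\Big)^{\frac{pq}{2(p-q)}}N^{-\gamma}.$$
Let $N\to\infty$ and then $\tau\to0$. $\square$

Together with Theorem 3.3, this proves Theorem 2.6.

## 5 Numerical values of the constants

We bound the constants for $(p,q)=(4,2)$, the exponents of the $4$-Laplacian. The profile $m(s)=5^{-1/2}s^{-2/5}$ has unit $L^2$ norm, and for $K_1$ it gives
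$$B(t)=5^{-1/2}\,\tfrac{50}{21}\,t^{3/5}\big(1-\tfrac3{10}t^{7/5}\big).$$
Since $(1-0.3x)^{-1/2}\le1+0.2x$ on $[0,1]$,
$$\Lambda_1\le I_1(m)\le5^{1/4}\sqrt{0.42}\,\big(5+\tfrac18\big)<4.97.$$
In the other direction, inequality (A.1) below with $w(t)=\frac25t^{-7/5}$ gives
$$\Lambda_2\ge\sqrt{50}\,(6/31)^{1/4}>4.68.$$
For both classes and all sufficiently small $\epsilon$, the minimax number of evaluations therefore lies between
$$2.34\,\kappa^{1/2}\epsilon^{-1/4}\qquad\text{and}\qquad2.49\,\kappa^{1/2}\epsilon^{-1/4}.$$
Algorithm 1 achieves the upper value with the elementary profile above.

## 6 Conclusion

For $p>2$ and $1\le q\le2$, we determined the asymptotic minimax error under weak smoothness and uniform convexity at the solution. A momentum method attains it. On this class, no deterministic method, with or without restarts, has a smaller dimension-free leading constant.

Two questions remain. The first is the exact constant under Assumption 2.3, which we have only placed between the values given by $\Lambda_2$ and $\Lambda_1$. The second is adaptivity. Algorithm 1 uses $q$ and $L$, in addition to the data $p$, $\mu$ and $\epsilon$ required by [1, Theorem 4.7]. We do not know whether a parameter-free method like those of [8, 9] can attain the same constant.

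## Appendix A The variational problem

*Proof of Lemma 2.4.* Drop the index $i$, and write $B_h(t)=\int_0^1K(t,s)h(s)\,ds$.

For $h(s)=s^{-b}$ with $0<b<1/k'$, we have $h\in L^{k'}$ and $B_h(t)\ge t^{1-b}$. Since $\nu\le\frac12$, this gives $\Lambda<\infty$. Every feasible profile has $B_m\le1$, so $\Lambda\ge1$.

A minimizing sequence has a weakly convergent subsequence in $L^{k'}$, along which $B_m$ converges pointwise. By Fatou's lemma, the weak limit $m$ is a minimizer. Homogeneity gives $\|m\|_{k'}=1$. Since $B=B_m$ is nondecreasing and $I(m)<\infty$, we have $B>0$ on $(0,1]$.

For $h\ge0$ in $L^{k'}$ and $r>0$, homogeneity gives
$$I(m+rh)\ge\Lambda(1+r\|h\|_{k'})^{-1/2}.$$
Differentiating at $r=0^+$ by monotone convergence yields
$$\int_0^1hY=\int_0^1B_hw\le\|h\|_{k'}.$$
Thus $\|Y\|_k\le1$. On the other hand, $\int_0^1mY=\int_0^1Bw=\int_0^1\Gamma=1$. Equality therefore holds in Hölder's inequality, so $\|Y\|_k=1$ and $m=Y^{k-1}$ almost everywhere. We take this representative of $m$.

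The function $Y$ is nonincreasing and belongs to $L^k$, so it is finite on $(0,\infty)$. Its continuity and the limit $Y(\infty)=0$ follow by dominated convergence. $\square$

*Proof of Lemma 2.5.* Let $w\ge0$ be arbitrary and put $u(t)=\int_t^1w$. Let $m,B$ be optimal for $K_2$. Substituting $s=t(2-t)$ and applying Hölder's inequality, we get
$$\int_0^1Bw=\int_0^1m(t(2-t))\,u(t)\,2(1-t)\,dt\le\Big(\int_0^12(1-t)u^k\,dt\Big)^{1/k}.$$
Since $t^{-2\nu/3}w^{1/3}=(t^{-\nu}B^{-1/2})^{2/3}(Bw)^{1/3}$, a second application gives
$$\Lambda_2\ge\Big(\int_0^1t^{-2\nu/3}w^{1/3}\,dt\Big)^{3/2}\Big(\int_0^12(1-t)u^k\,dt\Big)^{-1/p}.\tag{A.1}$$

Now take $w$ and $Y$ from Lemma 2.4 for $K_1$. The first factor in (A.1) then equals $\Lambda_1$. We have $s^2Y(s)=\int_0^s2tu(t)\,dt$ and $Y\ge u$, so
$$\frac d{ds}\big(s^2Y(s)\big)^k\ge p\,s^{p-1}u(s)^k.$$
It follows that
$$1=\int_0^1Y^k\ge\int_0^1s^{-p}\int_0^sp\,t^{p-1}u^k\,dt\,ds=\frac p{p-1}\int_0^1(1-t^{p-1})u^k\,dt.$$
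As $1-t^{p-1}\ge1-t$, we obtain $\int_0^12(1-t)u^k\,dt\le2-2/p$. Inserting this into (A.1) proves the first claim.

For the second, put $x=2/p$. Concavity of the logarithm at $1.45$ gives $\log(2-x)\le0.751-x/1.45$. Hence
$$x\log(2-x)\le\frac{1.45\cdot0.751^2}4<0.205<\log1.23.\qquad\square$$
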